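# Distributed Safety Critical Control among Uncontrollable Agents without Measuring the Barrier Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies coupled safety constraints in multi-agent systems (MASs) containing uncontrollable agents whose inputs have an unknown bound. The reconstructed control barrier function (CBF) scheme of Peng, Wang, Yan and Yu assumes that every controllable agent measures the coupled CBF at all times and that the closed-loop control action is bounded. Both hypotheses are removed here. The setting is a strongly connected directed graph with exact, delay-free links, in which each uncontrollable agent is sensed by some controllable one, and the initial state lies in a known compact set of strictly safe states.

The key tool is a distributed observer whose error, after a short start-up, is bounded by a prescribed function of the unknown global state. It yields a quadratic programming (QP) controller for several coupled constraints and convex input limits. If the centralized CBF conditions are feasible with locally bounded inputs, this controller keeps the system safe as long as the state stays finite. Its accumulated cost exceeds that of the centralized QP, evaluated along the same trajectory, by at most an arbitrarily small amount per unit time.

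Furthermore, with one agent acting as a switching coordinator, an arbitrary open safe set can be protected over the network if and only if a fully informed centralized controller can protect it. On both sides, margins and input bounds are required to be uniform over finite horizons. Two examples show the limits of these results.

## I. INTRODUCTION

Robots and vehicles that share space with people must respect their safety constraints at every instant. Classical tools for this purpose include potential fields [2] and funnel control [3]. Control barrier functions (CBFs) express safety as an affine inequality on the input, which a quadratic program (QP) enforces with the least change to a nominal controller [4].

In a multi-agent system (MAS), one such inequality can involve many agents. The methods of [5], [6] divide it into local shares. Yong and Pati [7] bound the closed-loop optimality gap of such a method under a rank condition on each agent. Li, De Carli and Dimarogonas [8] keep the local QPs feasible under input limits when the centralized QP is uniformly strictly feasible, and leave closed-loop optimality open. In these methods every participant must evaluate and enforce its share, which an *uncontrollable agent* such as a pedestrian will not do.

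The closest earlier work is that of Peng, Wang, Yan and Yu [1]. They reconstruct a coupled CBF from distributed state estimates and obtain forward invariance without knowing how fast the uncontrollable agents move [1, Theorem 2]. Two difficulties remain.

The first is that every controllable agent must know the current *value* of the coupled CBF [1, Assumption 4], although this value may depend on distant agents. Prescribed performance observers [9], [10] are a natural substitute, since they confine the estimation error to a given function of time. Section IV shows that such a guarantee is insufficient when the speed of the uncontrollable agents is unknown.

The second is that the control action of the *controllable* agents is assumed bounded [1, Assumption 2], although it is generated by the scheme under analysis. The solvability of the local QPs is also presupposed.

**Contributions:** The following results hold on strongly connected directed graphs in which each uncontrollable agent is sensed, for initial states in a known compact set of strictly safe states.

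- A distributed observer is constructed whose error, after a start-up phase, is bounded by a prescribed function of the global state. Each CBF is thereby reconstructed with prescribed *relative* accuracy without being measured (Proposition 1 and Theorem 1).
- When the centralized CBF conditions are feasible with locally bounded inputs, safety is proved without Assumption 4 of [1] and without an assumed bound on the controllable inputs. Several constraints and convex input limits are allowed. The local QPs are always solvable, and their accumulated cost is compared with the centralized one (Theorem 2).
- For arbitrary open safe sets, with no smoothness or relative degree condition, a coordinator-based scheme exists exactly when a fully informed centralized controller exists, in the uniform sense of Definition 1 (Theorem 3).

Several ingredients are borrowed. The singular observer gain comes from funnel control and funnel coupling [3], [11], and state-dependent error tolerances are familiar from event-triggered control [12]. The new feature is that each agent sets its funnel from its own estimate, so that funnels and errors drive one another around the network. Singular barrier terms are used against unknown disturbances in [13], [14], and the cost bound adapts the duality gap of the logarithmic barrier [15, Sec. 11.2]. Theorem 3 uses control with a guide [16], dynamic input reconstruction [17], and the use of a guide against measurement errors [18].

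Section II states the problem. Section III develops the observer and the controllers. Section IV gives two examples, and Section V concludes.

**Notation:** The Euclidean norm is $\|\cdot\|$. The maximum norm and its induced matrix norm are $|\cdot|_\infty$, and $\operatorname{dist}$ is taken in the maximum norm. The Euclidean projection onto a closed convex set $\mathcal S$ is $\Pi_{\mathcal S}$. The vector of ones is $\mathbf 1$, and $(a)_+=\max\{a,0\}$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph Theory

Let $\mathcal N=\{1,\dots,N\}$ be the controllable agents, $\mathcal V$ the finitely many uncontrollable ones, and $\mathcal N^+=\mathcal N\cup\mathcal V$. The controllable agents communicate over a directed graph $\mathcal G$. Put $a_{ij}=1$ if agent $i$ receives the messages of agent $j\ne i$, and $a_{ij}=0$ otherwise. Let $d_i=\sum_ja_{ij}$ and $\mathcal L=\operatorname{diag}(d_i)-[a_{ij}]$.

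Put $b_{il}=1$ if agent $i\in\mathcal N$ measures the state of agent $l\in\mathcal N^+$, and $b_{il}=0$ otherwise. A controllable agent is measured by itself only. Define
$$\mathcal H_l=\mathcal L+\operatorname{diag}(b_{1l},\dots,b_{Nl}).$$
As in [1], measurements and links are exact and free of delay. Messages consist of observer states, so no measurement is forwarded instantaneously through an agent.

### B. System Dynamics and Control Barrier Functions

The agents obey
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad i\in\mathcal N^+,\tag{1}$$
where $f_i,g_i$ are locally Lipschitz and the dimensions may differ. Let $x\in\mathbb R^n$ collect all states, $u$ the controllable inputs and $w$ the uncontrollable ones. Then (1) reads
$$\dot x=f(x)+G(x)u+E(x)w.\tag{2}$$
The inputs satisfy $u\in\mathcal U=\prod_{i\in\mathcal N}\mathcal U_i$ and $w\in\mathcal W$. These sets are nonempty, closed, convex and possibly unbounded, and $0\in\mathcal W$.

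Safety is described by functions $h_1,\dots,h_M$, each of which may depend on all agents. Write
$$\Omega=\{x:h_k(x)>0\text{ for all }k\},\qquad L_k(x,u,w)=\nabla h_k(x)^T\big(f(x)+G(x)u+E(x)w\big).$$

### C. Problem Statement

Agent $i$ is given the value of its own nominal input $u_{i,\rm nom}(t,x)\in\mathcal U_i$. This function is measurable in $t$, and it is bounded and Lipschitz in $x$ on bounded sets of $(t,x)$. For a locally Lipschitz extended class $\mathcal K$ function $\alpha$, the centralized safety filter has the cost
$$J^*_\alpha=\inf\Big\{\tfrac12\|\nu-u_{\rm nom}\|^2:\ \nu\in\mathcal U,\ L_k(x,\nu,w)\ge-\alpha(h_k(x))\text{ for all }k\Big\}.\tag{3}$$
Agentwise weighting matrices can be absorbed into the input coordinates. Problem (3) requires the full state and the current $w$. The objectives are:

- to keep $x$ in $\Omega$ using only local measurements and neighbors' messages, without the values $h_k(x)$ or a bound on $w$;
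- to do so at a cost close to (3).

**Assumption 1.** The graph $\mathcal G$ is strongly connected, and each uncontrollable agent is measured by some controllable agent.

**Assumption 2.** The signal $w$ is measurable, and $\|w(t)\|\le D$ for an unknown $D$.

**Assumption 3.** The initial state lies in a known compact set $\mathcal X_0\subset\Omega$.

**Assumption 4.** The formulas for the $h_k$ are known, and their gradients are locally Lipschitz.

**Assumption 5.** For each $D>0$ there is a nondecreasing function $c_D\ge0$, which need not be known, with the following property. For all $x\in\Omega$ and $w\in\mathcal W$ with $\|w\|\le D$, some $\nu\in\mathcal U$ with $\|\nu\|\le c_D(\|x\|)$ satisfies
$$L_k(x,\nu,w)\ge-c_D(\|x\|)\,h_k(x),\qquad k=1,\dots,M.\tag{4}$$

**Remark 1.** Assumption 3 is the only prior information on the state, and $\mathcal X_0$ may be any compact subset of $\Omega$. Such a set is not needed in [1], where the CBF is measured. The bound on $g_lu_l$ used there for uncontrollable agents is covered by taking $g_l=I$.

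Assumption 5 replaces the presupposed solvability of the local QPs by a condition on the whole team. For unconstrained inputs, it holds if at each $x\in\partial\Omega$ some $\nu$ has $\nabla h_k^TG\nu>0$ for all $k$ with $h_k(x)=0$. Indeed, at any $(x,w)\in\overline\Omega\times\mathcal W$ one can then choose $\nu$ and $c$ with $L_k+ch_k>1$ for all $k$. These inequalities persist nearby. A finite cover of each bounded set gives (4), even with $1$ added to its right-hand side.

In the setting of [1], with one constraint and unconstrained inputs, it therefore suffices that at each boundary point *some* controllable agent can influence $\dot h_1$.

Two elementary lemmas will be used.

**Lemma 1.** Under Assumption 1, each $\mathcal H_l$ is invertible, $\mathcal H_l^{-1}$ has nonnegative entries, and $|\mathcal H_l^{-1}|_\infty\le(2N)^N$.

*Proof.* Suppose that $\mathcal H_lz\ge0$ and $\min_iz_i<0$. At a minimizing node $i$, this forces $b_{il}=0$ and makes every in-neighbor of $i$ minimizing. By strong connectivity all $b_{il}$ vanish, a contradiction. Hence $\mathcal H_lz\ge0$ implies $z\ge0$, which gives the first two claims. The determinant is a nonzero integer and each row has norm at most $2N$. Cramer's rule and Hadamard's inequality give the bound. ∎

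**Lemma 2.** If $u=\Pi_{\mathcal S}(u_0+\hat v)$, then for every $\nu\in\mathcal S$ and every vector $v$,
$$v^T(\nu-u)\le\tfrac12\|\nu-u_0\|^2-\tfrac12\|u-u_0\|^2+\tfrac12\|v-\hat v\|^2.$$

*Proof.* The projection inequality gives
$$\hat v^T(\nu-u)\le(u-u_0)^T(\nu-u)=\tfrac12\big(\|\nu-u_0\|^2-\|u-u_0\|^2-\|\nu-u\|^2\big).$$
Add $(v-\hat v)^T(\nu-u)\le\frac12\|v-\hat v\|^2+\frac12\|\nu-u\|^2$. ∎

## III. MAIN RESULTS

### A. Design of a Distributed Observer with State-Dependent Accuracy

Call $\epsilon:\mathbb R^n\to[0,1]$ an *accuracy function* if it is 1-Lipschitz in the maximum norm and positive exactly on $\Omega$. In particular, $|z-x|_\infty<\epsilon(x)$ implies $z\in\Omega$. Fix such a function and choose the following constants:

- $\bar\tau\ge\max_l|\mathcal H_l^{-1}|_\infty$ and $\gamma=1/(3\bar\tau)$. By Lemma 1, knowledge of $N$ suffices for this choice.
- $R\ge1$ with $\gamma R>\max_{x\in\mathcal X_0}|x|_\infty$.
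- $r>0$ such that $\mathcal X_r=\{x:\operatorname{dist}(x,\mathcal X_0)\le r\}\subset\Omega$.

The estimates must become accurate before the state has moved far, however fast it moves. For this purpose, each agent that measures $x_l$ computes the nondecreasing scalar
$$o_l(t)=4R\min\Big\{1,\ \frac1r\Big(t+\max_{t'\le t}|x_l(t')-x_l(0)|_\infty\Big)\Big\}.\tag{5}$$
Put $s_l=(x_l,o_l)$, $s=(x,o)$ and
$$\rho(s)=\max\{\epsilon(x),\ R-|o|_\infty\}.$$
The function $\rho$ is 1-Lipschitz in the maximum norm, and $\rho\le R$.

Agent $i$ holds an estimate $\hat s_i=(\hat x_i,\hat o_i)$ of the whole vector $s$, with blocks $\hat s_{i,l}$. Starting from $\hat s_i(0)=0$, it runs
$$\begin{aligned}
\dot{\hat s}_{i,l}&=-\frac{\xi_{i,l}}{\gamma\rho(\hat s_i)-|\xi_{i,l}|},\\
\xi_{i,l}&=\sum_ja_{ij}(\hat s_{i,l}-\hat s_{j,l})+b_{il}(\hat s_{i,l}-s_l),
\end{aligned}\tag{6}$$
where the modulus and the quotient are componentwise. The disagreement $\xi_{i,l}$ has the same form as in [1]. The denominators are positive at $t=0$ by the choice of $R$. Solutions are considered in the open set where they are positive and $x\in\Omega$.

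Agent $i$ detects the end of the start-up through
$$\chi_i=\min\{1,\ (|\hat o_i|_\infty/R-2)_+\}.$$

**Proposition 1.** Let Assumptions 1 and 3 hold, and consider a solution of (6) on $[0,T)$, where $T\le\infty$. Put $\bar e=\max_i|\hat s_i-s|_\infty$.

1) At all times $\bar e\le\rho(s)/2$. Once $|\hat o_i|_\infty\ge2R$ for some $i$, in particular once some $\chi_i>0$, the bound $\bar e\le\epsilon(x)/2$ holds and remains valid.

2) If $\chi_i(t)<1$ for some $i$, then $t<r$ and $x(t)\in\mathcal X_r$.

3) Suppose that $s$ is Lipschitz. Let $S>0$ bound $|\dot s|_\infty$ almost everywhere, and also all $|\dot{\hat s}_i(0)|_\infty$. Then $|\dot{\hat s}_i|_\infty\le2S$, and every denominator in (6) is at least $\gamma\epsilon(x)/(2+4S)$.

*Proof.* 1) For each scalar component of $s_l$, the vector of disagreements equals $\mathcal H_l$ times the vector of errors. Hence
$$\bar e\le\bar\tau\gamma\max_i\rho(\hat s_i)\le\tfrac13\big(\rho(s)+\bar e\big),$$
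so $\bar e\le\rho(s)/2\le R/2$. If $|\hat o_i|_\infty\ge2R$, then $|o|_\infty>R$. This persists because $o$ is nondecreasing, and it gives $\rho(s)=\epsilon(x)$.

2) If $\chi_i<1$, then $|\hat o_i|_\infty<3R$ and so $|o|_\infty<4R$. The claim follows from (5).

3) Let $\tau_{i,l}\in(0,\bar\tau]$ be the $i$th entry of $\mathcal H_l^{-1}\mathbf 1$. Put $S_{i,l}=S(1+\tau_{i,l}/\bar\tau)\in(S,2S]$. Then
$$(d_i+b_{il})S_{i,l}-\sum_ja_{ij}S_{j,l}-b_{il}S=S/\bar\tau.\tag{7}$$
We claim that every component of every $\dot{\hat s}_{i,l}$ has modulus less than $S_{i,l}$. These components are continuous, and the claim holds at $t=0$.

Suppose that it first fails at $t_1$, for some component of $\dot{\hat s}_{i,l}$. Let $\xi$ be the corresponding disagreement, and let $p=|\xi|/(\gamma\rho(\hat s_i)-|\xi|)$ be the modulus of that component. The function
$$F=|\xi|-\frac{S_{i,l}}{1+S_{i,l}}\,\gamma\rho(\hat s_i)$$
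has the sign of $p-S_{i,l}$. It is therefore negative before $t_1$ and zero at $t_1$.

Just before $t_1$ we have $\xi\ne0$. By (6) and (7), almost everywhere there,
$$\frac{d|\xi|}{dt}\le-(d_i+b_{il})p+\sum_ja_{ij}S_{j,l}+b_{il}S=(d_i+b_{il})(S_{i,l}-p)-\frac S{\bar\tau}.$$
On $[0,t_1]$, the function $\gamma\rho(\hat s_i(t))$ is Lipschitz with constant $2\gamma S=2S/(3\bar\tau)$. Thus
$$\dot F\le(d_i+b_{il})(S_{i,l}-p)-\frac S{3\bar\tau}.$$
Since $p\to S_{i,l}$, the function $F$ is decreasing just before $t_1$. It cannot then reach zero from below, and the claim follows.

Finally, a denominator in (6) equals $\gamma\rho(\hat s_i)/(1+p)$, where $p\le2S$ is the corresponding speed. By 1), $\rho(\hat s_i)\ge\rho(s)/2\ge\epsilon(x)/2$. ∎

Part 1) does not involve the speed of $x$. This will allow the inputs to be bounded first and the observer afterwards, with no circular assumption.

### B. Reconstructed Control Barrier Functions

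Choose $\eta,\sigma>0$, and choose $\mu>0$ such that all $h_k\ge\mu$ on $\mathcal X_r$. For $a>0$ and $x\in\Omega$, define
$$\psi(a)=\eta\Big(\frac1a-\frac1\mu\Big)_+,\qquad v(x)=\sum_{k=1}^M\psi(h_k(x))\,G(x)^T\nabla h_k(x).$$
Let $v_i$ be the block of $v$ that belongs to agent $i$. The reconstructed CBFs and the local correction are
$$\hat h_{i,k}=h_k(\hat x_i),\qquad\hat v_i=\chi_i\,v_i(\hat x_i),\tag{8}$$
with $\hat v_i=0$ when $\chi_i=0$.

Let $\epsilon_\sigma(x)$ be the supremum of those $a\in[0,1]$ for which the cube $\{z:|z-x|_\infty<a\}$ lies in $\Omega$ and any two of its points satisfy
$$\max_k|\ln h_k(z)-\ln h_k(z')|\le\sigma,\qquad\|v(z)-v(z')\|\le\sigma.\tag{9}$$
This function is fixed at the design stage. It does not depend on $f$, $D$ or the nominal inputs.

**Theorem 1.** Under Assumptions 1, 3 and 4, $\epsilon_\sigma$ is an accuracy function. If (6) is run with any accuracy function $\epsilon\le\epsilon_\sigma$, then along every solution:

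1) whenever $\chi_i>0$, and hence for all $t\ge r$,
$$e^{-\sigma}h_k(x)\le\hat h_{i,k}\le e^{\sigma}h_k(x)\quad\text{for all }k;$$

2) at all times, $\|\hat v_i-v_i(x)\|\le\sigma$.

*Proof.* By continuity, $\epsilon_\sigma$ is positive on $\Omega$, and it vanishes elsewhere. The cube of radius $a-|x-x'|_\infty$ about $x'$ lies in the cube of radius $a$ about $x$. Hence $\epsilon_\sigma$ is 1-Lipschitz.

If $\chi_i>0$, Proposition 1 gives $|\hat x_i-x|_\infty<\epsilon_\sigma(x)$, so (9) applies to $\hat x_i$ and $x$. This proves 1), and it proves 2) when $\chi_i=1$. If $\chi_i<1$, then $x\in\mathcal X_r$. Thus $v(x)=0$ and $\|\hat v_i\|\le\chi_i\sigma$. ∎

**Remark 2.** Suppose that the $h_k$ are globally Lipschitz and that the $G^T\nabla h_k$ are bounded and globally Lipschitz. Put $m(x)=(\min\{1,h_1(x),\dots,h_M(x)\})_+$. Then the explicit choice $\epsilon=c\,m^2$ works for small $c>0$. Indeed, on the cube of radius $cm^2$, each $h_k$ varies by $O(cm^2)$ and stays above $m/2$. Both differences in (9) are therefore $O(c)$.

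### C. Design of the Distributed Safety Controller

Agent $i$ applies
$$u_i=\mathop{\arg\min}_{\nu_i\in\mathcal U_i}\ \tfrac12\|\nu_i-u_{i,\rm nom}\|^2-\hat v_i^T\nu_i.\tag{10}$$
This problem always has the unique solution $\Pi_{\mathcal U_i}(u_{i,\rm nom}+\hat v_i)$.

**Theorem 2.** Let Assumptions 1–5 hold. Let the agents run (6), (8) and (10) with an accuracy function $\epsilon\le\epsilon_\sigma$. The closed loop has a unique maximal solution, defined on $[0,t_{\max})$, with the following properties.

1) On every bounded interval $[0,T)\subseteq[0,t_{\max})$ on which $x$ is bounded, all $h_k(x)$ are bounded below by a positive constant. The inputs, the estimates and the derivatives of the estimates are bounded there. The state stays in $\Omega$, and $t_{\max}=\infty$ unless $x$ becomes unbounded in finite time.

2) If the $g_i$ are bounded, and $f$, $c_D$ and $u_{\rm nom}$ grow at most linearly (the last uniformly in $t$), then $t_{\max}=\infty$.

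3) The input equals $u_{\rm nom}$ whenever $\min_kh_k(x)\ge e^\sigma\mu$. For every $\alpha$ as in (3) and every $T<t_{\max}$,
$$\int_0^T\tfrac12\|u-u_{\rm nom}\|^2dt\le\int_0^TJ^*_\alpha\,dt+\Big(M\kappa\eta+\frac{N\sigma^2}2\Big)T,\tag{11}$$
where $J_\alpha^*$ is evaluated along the solution and $\kappa=\sup_{0<a\le\mu}\alpha(a)/a$.

4) Suppose that $x$ and $u_{\rm nom}$ are bounded along the solution, and that Assumption 5 holds with a constant $\beta>0$ added to the right-hand side of (4). Then the bounds in 1) are uniform on $[0,\infty)$.

*Proof.* By Proposition 1, $\hat x_i\in\Omega$ whenever $|\hat o_i|_\infty\ge2R$. Hence $\hat v_i$ is locally Lipschitz on the domain of (6). The running maximum in (5) is Lipschitz with respect to the supremum norm of the past trajectory. Picard iteration therefore gives a unique maximal solution.

Consider
$$B(x)=\sum_{k=1}^M\int_{h_k(x)}^\infty\psi(a)\,da.$$
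Each term is nonnegative and tends to infinity as $h_k\to0$. Moreover, $B(x(0))=0$. For almost every $t$ and every $\nu\in\mathcal U$,
$$\dot B=-\sum_k\psi(h_k)L_k(x,\nu,w)+v(x)^T(\nu-u).$$
Since $\mathcal U$ is a product, (10) gives $u=\Pi_{\mathcal U}(u_{\rm nom}+\hat v)$. Theorem 1 gives $\|\hat v-v(x)\|^2\le N\sigma^2$. Lemma 2 then yields
$$\dot B+\tfrac12\|u-u_{\rm nom}\|^2\le\tfrac12\|\nu-u_{\rm nom}\|^2-\sum_k\psi(h_k)L_k(x,\nu,w)+\frac{N\sigma^2}2.\tag{12}$$
Take $\nu$ from Assumption 5 and use $a\psi(a)\le\eta$. This gives
$$\dot B+\tfrac12\|u-u_{\rm nom}\|^2\le\tfrac12\big(c_D(\|x\|)+\|u_{\rm nom}\|\big)^2+M\eta\,c_D(\|x\|)+\frac{N\sigma^2}2.\tag{13}$$

1) Let $x$ be bounded on $[0,T)$ with $T<\infty$. By (13), $B$ is bounded, so $x$ stays in a compact subset of $\Omega$. Then $v(x)$ is bounded, and so are $\hat v$ and $u$, because $\|u-u_{\rm nom}\|\le\|\hat v\|$.

It follows that $s$ is Lipschitz and that $\epsilon(x)$ has a positive lower bound. Proposition 1 now bounds the estimates and their derivatives, and keeps the denominators away from zero. The solution thus has a limit inside its domain at $T$ and extends beyond $T$.

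2) Suppose that $t_{\max}<\infty$, and let $C$ denote constants independent of $t$. Integrating (13) and using $B\ge0$ gives
$$\int_0^t\|u\|^2\le C\int_0^t(1+\|x\|^2).$$
By (2) and the Cauchy–Schwarz inequality, $\|x(t)\|^2\le C+C\int_0^t\|x\|^2$. Gronwall's inequality bounds $x$, contradicting 1).

3) If all $h_k(x)\ge e^\sigma\mu$, then for each $i$ either $\chi_i=0$ or all $\hat h_{i,k}\ge\mu$. In both cases $\hat v_i=0$.

For any $\nu$ feasible in (3),
$$-\sum_k\psi(h_k)L_k(x,\nu,w)\le\sum_k\psi(h_k)\alpha(h_k)\le M\kappa\eta.$$
Take the infimum over such $\nu$ in (12) and integrate. Since $B\ge0$ and $B(x(0))=0$, this gives (11).

4) By 1), $t_{\max}=\infty$. Now (12) gives $\dot B\le C-\beta\sum_k\psi(h_k)$ with $C$ independent of time. The right-hand side is negative once $B$ exceeds a fixed level, because some $h_k$ is then small. Thus $B$ is bounded on $[0,\infty)$, and the bounds derived in 1) hold on the whole half-line. ∎

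**Remark 3.** The Lipschitz drift and bounded control action assumed in [1] already exclude finite escape. Under those hypotheses and Assumptions 1–5, part 1) gives safety for all time with no CBF measurement. Parts 2) and 4) derive global existence and bounded inputs without assuming a bound on the control action.

The gap in (11) is set by $\eta$ and $\sigma$, and for given $\alpha$ it is independent of $D$. It requires neither strict feasibility nor continuity of $w$. On the other hand, (11) is an integral bound. The methods of [7], [8] enforce the CBF inequalities pointwise and use smaller messages.

### D. A Necessary and Sufficient Condition

Assumption 5 excludes, for example, many constraints of higher relative degree. In this subsection $\Omega$ is any nonempty open set, and Assumptions 4 and 5 are dropped. The model (1) and the sets $\mathcal U,\mathcal W$ are known. Put $\mathcal W_D=\{w\in\mathcal W:\|w\|\le D\}$.

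**Definition 1.** The set $\Omega$ is *defensible* if, for every $x_0\in\Omega$ and $D>0$, there is a map $\Gamma$ from measurable signals $w:[0,1]\to\mathcal W_D$ to measurable signals $u:[0,1]\to\mathcal U$ such that:

- if two signals agree almost everywhere on $[0,t]$, then so do their images;
- the images are uniformly bounded;
- the resulting solutions of (2) from $x_0$ exist on $[0,1]$ and lie in one compact subset of $\Omega$.

Such a strategy is centralized. It may be discontinuous, and it may use $D$, the exact state and the current uncontrollable input. A *distributed controller*, in contrast, consists of causal local laws that use only the measurements and messages of Section II-A.

**Theorem 3.** Under Assumption 1, the following statements are equivalent.

1) The set $\Omega$ is defensible.

2) For every compact $\mathcal X_0\subset\Omega$ there is a distributed controller, independent of $D$, whose closed loop has a unique solution on $[0,\infty)$ for every $x(0)\in\mathcal X_0$ and every bounded measurable $w$ with values in $\mathcal W$. For each $D$ and $T$, the solutions on $[0,T]$ with $\|w\|\le D$ lie in one compact subset of $\Omega$ and have uniformly bounded inputs.

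The proof first makes a centralized strategy tolerant of small sensing and actuation errors. Fix $\bar u\in\mathcal U$.

**Lemma 3.** Let $\Omega$ be defensible, $K\subset\Omega$ compact and $D>0$. There are $a>0$, a compact set $K'\subset\Omega$ and a rule with the following properties.

Given $q(0)\in\mathcal U$ and a continuous signal $y$ on $[0,t_1]$, with $t_1\le1$ and $y(0)\in K$, the rule generates a command $q(t)\in\mathcal U$ by
$$\dot q(t)=\lambda\,(1+\|q(0)\|)\,\big(\tilde u(t-1/\lambda)-q(t)\big).\tag{14}$$
Here $\lambda\ge1$ is selected by $y(0)$ from a finite set. The signal $\tilde u$ depends causally on $y$, equals $\bar u$ at negative times, and takes values in a fixed bounded subset of $\mathcal U$.

If a solution of (2) satisfies $w\in\mathcal W_D$, $\|y-x\|\le a$ and $\|u-q\|\le a$ on $[0,t_1]$, then $y$ stays in $K'$.

*Proof.* First fix $x_0\in K$, with its strategy $\Gamma$ and a compact set $Z\subset\Omega$ containing the resulting trajectories. Choose $\theta\in(0,1]$ such that the closed Euclidean $2\theta$-neighborhood $Z'$ of $Z$ lies in $\Omega$. Run the model
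$$\begin{gathered}
\dot\zeta=f(\zeta)+G(\zeta)\tilde u+E(\zeta)\tilde w,\qquad\zeta(0)=x_0,\\
\tilde w=\Pi_{\mathcal W_D}\big(\lambda E(\zeta)^T(y-\zeta)\big),\qquad\tilde u=\Gamma(\tilde w).
\end{gathered}$$
By the structure of (1), $\tilde w$ and the uncontrollable part of $\zeta$ are determined by an ordinary differential equation that does not contain $\tilde u$. The model is therefore well defined, and $\zeta$ stays in $Z$ for every $y$. Convexity of $\mathcal U$ gives $q\in\mathcal U$.

Let $a<\theta/2$ and $\|y(0)-x_0\|\le a$, and assume the conditions in the lemma. Put $e=x-\zeta$, with controllable part $e_c$ and uncontrollable part $e_v$. Then $\|e(0)\|\le2a<\theta$. The following estimates hold as long as $\|e\|\le\theta$. The constants $C$ do not depend on $a$, $\lambda$, $q(0)$ or the signals.

Lemma 2 with $u_0=0$ and $v=\hat v$ gives $(y-\zeta)^TE(\zeta)(w-\tilde w)\le D^2/(2\lambda)$. Hence
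$$\frac12\frac d{dt}\|e_v\|^2\le C\|e_v\|^2+e^TE(\zeta)(w-\tilde w)\le C\big(\|e_v\|^2+a+1/\lambda\big).$$

Put $\lambda'=\lambda(1+\|q(0)\|)$. From (14), $\|q(t)\|\le\exp(-\lambda't)\|q(0)\|+C$, so $\int_0^t\|u\|\le C$. Moreover,
$$P(t):=\int_0^t(q-\tilde u)=\frac{q(0)-q(t)}{\lambda'}+\int_0^t\big(\tilde u(t'-1/\lambda)-\tilde u(t')\big)dt'$$
has norm at most $C/\lambda$. The map $t\mapsto G(\zeta(t))$ is bounded and Lipschitz with constant $C$. Integration by parts therefore gives $\|\int_0^tG(\zeta)\dot P\|\le C/\lambda$. Subtracting the integral equations of $x$ and $\zeta$ yields
$$\|e_c(t)\|\le C(a+1/\lambda)+C\int_0^t(1+\|u\|)\|e_c\|.$$

Gronwall's inequality, applied to both parts, gives $\|e\|^2\le C(a+1/\lambda)$. Choose $a=a(x_0)$ and $\lambda=\lambda(x_0)$ so that this bound is less than $\theta^2$. Then $\|e\|$ never reaches $\theta$, and $y$ stays in $Z'$.

Finally, cover $K$ by finitely many open balls with centers $x_0$ and radii $a(x_0)$. The rule uses the first ball that contains $y(0)$. Take $a$ to be the least radius and $K'$ the union of the sets $Z'$. ∎

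*Proof of Theorem 3.* If 2) holds, take $\mathcal X_0=\{x_0\}$. The closed-loop map from $w$ to $u$ satisfies Definition 1. It remains to prove that 1) implies 2).

*Step 1: the accuracy function.* Construct recursively compact sets $K_1,K_2,\dots$ with union $\Omega$ such that
$$K_j\cup K_j'\subset\operatorname{int}K_{j+1}.$$
Here $K'_j$, $a_j$ and *rule $j$* are given by Lemma 3 with $K=K_j$ and $D=j$. Put $K_j=\emptyset$ for $j\le0$, and $A_j=K_{j+1}\setminus\operatorname{int}K_{j-2}$. With $n'=n+\dim u$, define
$$\epsilon(x)=\min\Big\{1,\ \operatorname{dist}(x,\mathbb R^n\setminus\Omega),\ \inf_{j\ge1}\Big(\frac{a_j}{\sqrt{n'}}+\operatorname{dist}(x,A_j)\Big)\Big\}.$$
Each point of $\Omega$ has a neighborhood that meets only finitely many $A_j$. Hence $\epsilon$ is an accuracy function.

*Step 2: the controller.* Agent 1 appends a command $q$ to its block $s_1$, and all estimates of $q$ start at $q(0)=\bar u$. The function $\rho$ ignores $q$, so Proposition 1 holds with the same proof. Agent $i$ applies the projection onto $\mathcal U_i$ of its estimate of $q_i$.

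Write $y=\hat x_1$. Agent 1 keeps $q=\bar u$ until $\chi_1$ first equals $1$, and then performs successive runs. A run uses rule $j$, where $j$ is the least index with $y\in K_j$ at its start, and it continues from the current value of $q$. It ends at the first of three events:

- one time unit has passed;
- $y$ reaches $K_{j-2}$;
- $y$ reaches $\partial K_{j+1}$.

Because of the delay in (14), the method of steps gives a unique maximal solution.

*Step 3: safety.* Until the first run, $x\in\mathcal X_r$, and the inputs are bounded because $\bar e\le R/2$. From then on $\bar e\le\epsilon(x)/2$. Since $\epsilon$ is 1-Lipschitz,
$$\bar e\le\epsilon(y),\qquad\tfrac12\epsilon(x)\le\epsilon(y)\le\tfrac32\epsilon(x).\tag{15}$$
In particular, the first index is at most some $j_0$ that does not depend on the solution.

During a run with index $j$ we have $y\in A_j$. Thus (15) gives $\|y-x\|\le a_j$ and $\|u-q\|\le a_j$. The next index is always at most $j+1$. If $j\ge D$, Lemma 3 excludes the third event, so the index can rise only after a full time unit. Up to time $T$, all indices are therefore at most
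$$\max\{j_0,\lceil D\rceil\}+T.$$
Hence $y$, and by (15) also $x$, stays in a compact subset of $\Omega$ that depends only on $D$ and $T$. By (14), $q$ and $\dot q$ are bounded in the same uniform sense, and so is $u$.

*Step 4: continuation.* Proposition 1 now bounds $\dot y$ and keeps the observer denominators away from zero up to time $T$. A run that ends early moves $y$ from outside $K_{j-1}$ to $K_{j-2}$, or from $K_j$ to $\partial K_{j+1}$. These distances have a positive lower bound over the finitely many indices involved. The runs therefore cannot accumulate, and the solution extends beyond every $T$. ∎

**Remark 4.** Theorem 3 is an existence result, and it assigns the switching decisions to one agent. Theorem 2 needs no coordinator.

As a case covered only by Theorem 3, let $\ddot p=u$ and $\dot z=w$ with unconstrained inputs, and let $\Omega=\{|p-z|<1\}$. Assumption 5 fails for the constraints $1\pm(p-z)$. The strategy $u=k(w-\dot p)$ changes $p-z$ by at most $(D+|\dot p(0)|)/k$, so $\Omega$ is defensible.

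## IV. EXAMPLES

Both examples are treated analytically. All agents are integrators with unconstrained inputs.

*Example 1: a narrowing corridor.* Agent 1 must follow an uncontrollable agent at position $y$. The allowed distance depends on a second uncontrollable agent at position $z$:
$$\dot x_1=u_1,\quad\dot y=w_1,\quad\dot z=w_2,\qquad h_\pm=\omega(z)\pm(x_1-y),\quad\omega(z)=\frac1{1+z^2}.$$
The other controllable agents only sense and communicate, over any network satisfying Assumption 1. The nominal inputs and the initial state are zero.

The input $\nu_1=w_1+(x_1-y)\dot\omega/\omega$ gives $\dot h_\pm=(\dot\omega/\omega)h_\pm$. Since $|\dot\omega/\omega|\le D$ and $|x_1-y|<1$ on $\Omega$, Assumption 5 holds with $c_D\equiv2D$. By Theorem 2 and Remark 2, one explicit controller is safe for all time and all $D$, even if agent 1 measures neither $y$ nor $z$. The following weaker forms of information do not suffice.

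- **Accuracy prescribed in time.** Suppose that $u_1$ is a causal function of $x_1$ and of estimates $\hat y,\hat z$. Suppose that the errors are known only to be bounded by a fixed continuous function $\varrho(t)>0$. Put $a=\min_{[0,1]}\varrho$ and choose $b$ with $\omega(b)<a$. The estimates $\hat y=0$ and $\hat z=z=bt$ are consistent with both $y=at$ and $y=-at$. The position $x_1(1)$ is the same in both cases, so one of them has $|x_1(1)-y(1)|\ge a>\omega(b)$.
- **Missing or delayed information.** Suppose that $u_1$ is independent of $y$ on a fixed interval $[0,t_0]$. This happens if no path connects a sensor of $y$ to agent 1, or if every such path has delay at least $t_0$. With $z=0$, one of the motions $y=\pm2t/t_0$ violates a constraint at $t_0$.

*Example 2: a closing gate.* A controllable agent $p\in\mathbb R^2$ moves around a pillar at the origin. An uncontrollable agent $z\in\mathbb R$ closes a gate along the ray $\ell=[0,\infty)\times\{0\}$:
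$$\Omega=\mathbb R^3\setminus\big(\{p=0\}\cup\{p\in\ell,\ z\ge0\}\big).$$
This set is defensible. If $p(0)\notin\ell$, the agent stays where it is. Otherwise $z(0)<0$ and $p(0)\ne0$, and the agent moves perpendicular to $\ell$ at unit speed. Hence Theorem 3 applies.

However, no controller whose trajectories depend continuously on $(t,x(0))$ is safe from all of $\mathcal X_0=\{\|p\|=1,\ z=-1\}$. With $w\equiv1$, such a controller would deform the unit circle, without meeting the origin, into a loop that avoids $\ell$ at $t=1$. The winding number would change from one to zero, which is impossible. Discontinuous decisions therefore cannot be removed from Theorem 3.

## V. CONCLUSION

This paper removed the continual measurement of the coupled CBF, and the assumed bound on the controllable inputs, from distributed safety critical control among uncontrollable agents. The main tool is an observer whose accuracy follows the unknown global state. Under centralized feasibility, it yields always solvable local QPs, safety as long as the state stays finite, and an accumulated cost exceeding the centralized one by at most an arbitrarily small rate. With a switching coordinator, it protects exactly the defensible open sets. The results require a strongly connected network that senses every uncontrollable agent, a known compact set of initial states, and exact delay-free links. Example 1 shows that delays cannot be admitted in general while the speed bound is unknown.
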